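# The Optimal Convergence Speed of Decentralized Online Nonconvex Optimization with Differentially Private Messages and Memory

Claude

*Autonomous unpublished manuscript*

***Abstract*—Local differential privacy protects the messages exchanged in decentralized online learning, but not the raw data that the agents keep. We determine how fast smooth nonconvex stochastic optimization can converge when one finite privacy budget must cover both an agent's messages and a snapshot of its memory. Consider $m$ agents, $T$ data points per agent, dimension $n$ at least polylogarithmic, and $(\epsilon,\delta)$-privacy with quasi-polynomially small $\delta$. After an explicit transient, the minimax mean-square gradient norm is $(mT)^{-2/3}+\sqrt n/(\epsilon\sqrt m\,T)$ up to logarithmic factors. The lower bound holds for all algorithms, with no limit on computation, memory size, or communication. An algorithm that stores no raw data attains the bound over the infinite time horizon. Agents that store their data and protect only their messages can reach order $1/T$ in polylogarithmic dimension, so protecting memory changes the exponent of convergence. For a single agent, the result gives the minimax rate of pan-private nonconvex optimization.**

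***Index Terms*—Decentralized stochastic optimization, online learning, local differential privacy, pan-privacy, minimax lower bound.**

## I. Introduction

In decentralized online learning, $m$ agents receive separate data streams and cooperate to solve

$$\min_{\theta\in\mathbb R^n}F(\theta)=\frac1m\sum_{i=1}^m f_i(\theta),\qquad f_i(\theta)=\mathbb E_{\xi\sim\mathcal D_i}[l(\theta,\xi)].\tag{1}$$

When $F$ is nonconvex, accuracy is measured by $\mathbb E\|\nabla F(\theta)\|^2$.

Chen and Wang [1] proposed an algorithm for (1) that keeps a finite local-differential-privacy (LDP) budget over the infinite time horizon. For nonconvex objectives they report the speed $\mathcal O(T^{-(1-v)})$, where $v\in(\frac12,1)$. Each of their agents keeps every data point that it has ever received. They credit this feature for both accuracy and privacy, and note its computational cost.

The feature also has a privacy cost. LDP concerns messages only, so an intruder who reads an agent's memory once obtains its entire history. The standard remedy is *pan-privacy* [2], [3], which requires the internal state to be differentially private as well. A variant for continuously monitored devices is studied in [4]. This raises two questions. What is the best convergence speed when memory is also protected? And is keeping raw data necessary for fast convergence?

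Existing results do not answer these questions. For a single trusted curator, Arora et al. [5] obtained the squared gradient norm $\tilde{\mathcal O}(T^{-2/3}+\sqrt n/(\epsilon T))$ in one pass. Their lower bound, of order $1/T+n/(\epsilon T)^2$, comes from convex problems and is polynomially smaller in both terms. Faster methods for the empirical problem were found in [6]. The known $T^{-2/3}$ lower bound of [7] applies to gradient-oracle algorithms in dimension polynomial in $T$. Cheu and Ullman [8] proved strong pan-private lower bounds for selection and parity learning. Their argument shows that a hidden parameter is never noticed, whereas an optimization algorithm does learn, and uses what it learns to decide where to look next.

This paper answers both questions. Its contributions are as follows.

- We prove a lower bound of order $(mT)^{-2/3}+\sqrt n/(\epsilon\sqrt m\,T)$, up to logarithms, for every algorithm whose messages and memory are private (Theorem 2). This is the main result. The algorithm may inspect each data point in full, and the bound holds even when all agents have the same distribution.
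- We give a matching algorithm with a finite budget over the infinite horizon (Theorem 1). It adapts the variance-reduction trees of [5], [9]. In particular, the rate of [5] is optimal among pan-private algorithms. Under pure privacy, as in [1], the algorithm converges as $\tilde{\mathcal O}(T^{-2/3})$ without storing any data.
- We deduce a polynomial separation between algorithms with private memory and algorithms that keep raw data (Sec. V).
- The main new tool is Lemma 6. It shows that the posterior of a Gaussian mean, given a private snapshot of the network, is very close to a low-degree polynomial.

Sec. II formulates the problem. Sec. III presents the algorithm, and Sec. IV establishes the lower bound. Sec. V discusses the consequences, and Sec. VI concludes. The longer proofs are in the Appendix.

*Notations:* We write $\|\cdot\|$ for the Euclidean norm of a vector or of the entries of a tensor, and $\|\cdot\|_{\rm op}$ for the operator norm. For a random vector or tensor $Y$, $\|Y\|_r=(\mathbb E\|Y\|^r)^{1/r}$. The standard Gaussian measure on $\mathbb R^d$ is $\gamma$. The letters $c,C$ denote positive absolute constants that may change from line to line. All spaces are standard Borel. Throughout, $0<\epsilon\le\frac12$, $0\le\delta\le\frac12$, and

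$$\Lambda=\ln(8mnT/\epsilon),\qquad \mathcal R_T=\min\Big\{1,\ (mT)^{-2/3}+\frac{\sqrt n}{\epsilon\sqrt m\,T}\Big\}.$$

## II. Preliminaries and Problem Formulation

### A. Decentralized online stochastic optimization

The agents communicate over a connected undirected graph of diameter $D$. At time $t=1,2,\dots$, agent $i$ receives a data point $\xi_t^i\sim\mathcal D_i$. All data points are independent.

**Assumption 1.** *For every $\xi$, the gradient $\nabla l(\cdot,\xi)$ has norm at most $1$ and is $1$-Lipschitz. Moreover, $F(0)-\inf F\le1$.*

Other fixed values of these three bounds change only the constants in our results.

**Definition 1.** *(Online algorithm) Agent $i$ has a memory state $M_t^i$, with $M_0^i$ deterministic. At time $t$, it computes $M_t^i$ and its outgoing messages from $M_{t-1}^i$, $\xi_t^i$, the messages sent to it at time $t-1$, and fresh private randomness. Its estimate $\theta_t^i$ is a function of $M_t^i$.*

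The states, messages, and update rules are arbitrary, and the rules may depend on $l$.

### B. Privacy of messages and memory

Two streams are *adjacent* if they differ in one data point. A random variable computed from a stream is $(\epsilon,\delta)$-differentially private (DP) if its versions $Y,Y'$ on any two adjacent streams satisfy

$$\mathbb P[Y\in E]\le e^\epsilon\,\mathbb P[Y'\in E]+\delta\quad\text{for all events }E.$$

An *environment* of agent $i$ is any randomized rule that produces the agent's incoming messages from its earlier outgoing ones. The environment's *view* at time $t$ consists of its own randomness and all messages exchanged with agent $i$ up to time $t$.

**Definition 2.** *(LDP and pan-LDP) An algorithm is $(\epsilon,\delta)$-LDP if, for every $i$, $t$, and environment, the view at time $t$ is $(\epsilon,\delta)$-DP in agent $i$'s stream. It is $(\epsilon,\delta)$-pan-LDP if the same holds for the pair formed by this view and $M_t^i$.*

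The budget does not depend on $t$, so it is cumulative over the infinite horizon. LDP with $\delta=0$ is the notion used in [1]. For $m=1$, pan-LDP asks only that each individual state be DP, which every pan-private algorithm satisfies.

### C. Known inequalities

**Lemma 1.** *(Burkholder [10]) Let $Y$ be the final value of a Euclidean-space-valued martingale that starts at zero, and let $[Y]$ be the sum of the squared norms of its increments. For $r\ge2$,*

$$r^{-1}\|[Y]^{1/2}\|_r\le\|Y\|_r\le r\|[Y]^{1/2}\|_r .$$

Define the Hermite tensors by $\mathrm{He}_h(z)=\nabla_u^h\,e^{\langle u,z\rangle-\|u\|^2/2}|_{u=0}$.

**Lemma 2.** *(Gaussian facts; see [11]) Let $Z\sim\gamma$ and $r\ge2$.*

*(i) $\mathbb P[\|Z\|>2\sqrt d]\le e^{-d/2}$, and $\mathbb P[\|Z/\sqrt d-y\|\le\frac12]\le e^{-0.3d}$ for every $y$.*

*(ii) A polynomial $f$ of degree $h$ satisfies $\|f(Z)\|_r\le(r-1)^{h/2}\|f(Z)\|_2$. Consequently, $\|\langle u,\mathrm{He}_h(Z)\rangle\|_r\le(rh)^{h/2}$ for every unit tensor $u$, and $\|\mathrm{He}_h(Z)\|_r\le(rhd)^{h/2}$.*

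*(iii) If $f$ and its first $R$ derivatives lie in $L^2(\gamma)$, and $f^{=a}$ is the degree-$a$ Hermite component of $f$, then*

$$\|\nabla^Rf(Z)\|_2^2=\sum_a a(a-1)\cdots(a-R+1)\,\|f^{=a}(Z)\|_2^2 .$$

**Lemma 3.** *(Max-information [12]) Let $\mathcal A$ be $(\epsilon,\delta)$-DP with $0<\delta<\epsilon\le\frac12$. Let $X$ consist of $N$ i.i.d. inputs, and let $X'$ be an independent copy. Then every event $E$ satisfies*

$$\mathbb P[(X,\mathcal A(X))\in E]\le e^{CN(\epsilon^2+\sqrt{\delta/\epsilon})}\,\mathbb P[(X',\mathcal A(X))\in E]+e^{-N\epsilon^2}+CN\sqrt{\delta/\epsilon}.$$

Lemma 3 passes from finite to general spaces by approximation with finite partitions.

## III. Algorithm Design and Convergence Speed

Let $\vartheta\in\mathbb R^n$ have independent centered coordinates. They are Gaussian with variance $8\ln(1.25/\delta)/\epsilon^2$ if $\delta>0$, and Laplace with parameter $2\sqrt n/\epsilon$ if $\delta=0$. Adding $\vartheta$ to a statistic of Euclidean sensitivity $2$ is $(\epsilon,\delta)$-DP [13]. Put $\omega=\|\vartheta\|_2$, so that

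$$\omega=\sqrt{8n\ln(1.25/\delta)}/\epsilon\quad(\delta>0),\qquad \omega=\sqrt8\,n/\epsilon\quad(\delta=0).$$

**Algorithm 1** Pan-LDP online optimization for agent $i$

For $p=1,2,4,\dots$, perform the following *run*. Set $z_0=0$, and for $j=0,\dots,p^2-1$:

1. Set $\tau_j=\gcd(j,p)$ and $N_j=\lceil\tau_j^2/m+\omega\tau_j/\sqrt m\rceil$.
2. If $\tau_j=p$, let $u_j(\xi)=\nabla l(z_j,\xi)$. Otherwise, let $u_j(\xi)=\nabla l(z_j,\xi)-\nabla l(z_{j-\tau_j},\xi)$.
3. Initialize an accumulator $A_j^i$ with a fresh copy of $(\tau_j/p)\vartheta$. For each of the next $N_j$ data points $\xi$, add $u_j(\xi)$ to $A_j^i$ in place and discard $\xi$.
4. Compute $\bar A_j=\frac1{mN_j}\sum_iA_j^i$ along a breadth-first spanning tree. This takes $2D+1$ time steps, during which arriving data are discarded.
5. Set $G_j=\bar A_j$ if $\tau_j=p$, and $G_j=G_{j-\tau_j}+\bar A_j$ otherwise.
6. Set $z_{j+1}=z_j-G_j/(p\|G_j\|)$, with $0/0=0$.

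The run outputs the $z_j$ with the smallest $\|G_j\|$. The estimate $\theta_t^i$ is the output of the last completed run, or $0$ if there is none.

**Theorem 1.** *Under Assumption 1, Algorithm 1 is $(\epsilon,\delta)$-pan-LDP. For all $i$ and $T$,*

$$\mathbb E\|\nabla F(\theta_T^i)\|^2\le C\Lambda^5\Big((mT)^{-2/3}+\frac{\omega}{\sqrt m\,T}+\frac{D+1}{T}\Big).\tag{2}$$

*Proof.* See Appendix A. □

**Remark 1.** The gradient differences come from SPIDER [14] and its private tree versions [5], [9]. Noise-initialized accumulators come from [2]. As in [2], one can add a second independent noise to each accumulator on completion. This also protects against an intruder who keeps listening afterwards, and it changes only the constant in (2). For $m=1$, the resulting algorithm is pan-private in the usual sense.

## IV. A Lower Bound for All Algorithms with Private Memory

**Theorem 2.** *There are absolute constants $c,C_0>0$ with the following property. Suppose that*

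$$n\ge C_0\Lambda^2,\qquad \delta\le e^{-C_0\Lambda^2},\qquad T\ge\max\{\sqrt m,\ \epsilon^{-3}\sqrt{m/n}\}.\tag{3}$$

*Then there is a loss $l$ such that, for every $(\epsilon,\delta)$-pan-LDP algorithm on any graph and every agent $i$, some common distribution $\mathcal D_1=\dots=\mathcal D_m$ satisfies Assumption 1 and*

$$\mathbb E\|\nabla F(\theta_T^i)\|^2\ge c\,\Lambda^{-16}\,\mathcal R_T .$$

The hard instance is a chain of hidden keys. Every data point contains each key among many decoys, together with a noisy pointer to the next key. A near-stationary point reveals the last key. We show that an algorithm with private memory must learn the keys one at a time, using new data for each.

### A. The hard instance

Let $\kappa\ge10$ be a large absolute constant, which is fixed before $C_0$. Define

$$\sigma_0^2=\min\big\{(mT)^{2/3},\ \max\{1,\epsilon T\sqrt{m/n}\}\big\},\qquad \sigma=\kappa\Lambda^5\sigma_0 .$$

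Let $k=2^H-1$ be the largest number of this form that is at most $\sigma$, and set

$$d=\lfloor n/(2H)\rfloor,\qquad q=\lceil e^{d/10}\rceil,\qquad B=\lceil4T/\sigma\rceil,\qquad R=\lceil10\Lambda\rceil.$$

Fix an absolute constant $c_0>0$ so small that $d_0=\lfloor c_0d\rfloor$ satisfies

$$\binom{d+2d_0}{2d_0}3^{d_0}\le e^{d/1000}.\tag{4}$$

By (3), $1\le\sigma_0\le T$. Hence $B\le5T/\sigma_0$ and $H\le C\Lambda\ln\kappa$. Also, $\sigma_0^{-2}\ge\mathcal R_T/2$ and $\lceil T/B\rceil\le\lceil\sigma/4\rceil\le k-2$. Taking $C_0$ large makes $d/\Lambda$ as large as we wish.

With $I=\min\{d,\epsilon^2B+\Lambda^2\}$, these choices give

$$\frac{mBI}{\sigma^2d}\le\frac{C\ln\kappa}{\kappa^2\Lambda^7}.\tag{5}$$

Indeed, if $\sigma_0^3=mT$, then $mB\le5\sigma_0^2$, and we use $I\le d$. Otherwise $\sigma_0^2\ge\epsilon T\sqrt{m/n}$, which together with (3) implies $\sigma_0^3\ge mT/n$. In that case $\frac mn\epsilon^2B^2\le25\sigma_0^2$ and $\frac mnB\le5\sigma_0^2$, and we use $d\ge n/(4H)$.

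*Keys.* Let $\mathbf x=(x_1,\dots,x_{k+1})$, where $x_1\in\mathbb R^d$ is the all-one vector and $x_2,\dots,x_{k+1}$ are i.i.d. with law $\gamma$. Call $\mathbf x$ *good* if $\|x_v\|\le2\sqrt d$ for all $v$.

*Data.* A data point consists of $k$ lists, each with $q$ entries. An entry is a pair (address, pointer) in $\mathbb R^d\times\mathbb R^d$. A *decoy* is an entry with law $\mu=\gamma\otimes\mathcal N(0,(1+\sigma^2)I_d)$.

For $1\le j\le k$, the law $\mathcal D_{\mathbf x}^j$ is defined as follows. Fill all lists with independent decoys. Then, for each $v\le j$, overwrite a uniformly chosen entry of list $v$ with the *planted* entry

$$(x_v,\ x_{v+1}+\sigma Z_v),$$

where $Z_v\sim\gamma$ is fresh for each list and each data point. The true distribution is $\mathcal D_{\mathbf x}=\mathcal D_{\mathbf x}^k$.

**Lemma 4.** *There are a loss $l$ and a linear map $y_k:\mathbb R^n\to\mathbb R^d$, neither depending on the random keys, with the following property. For every good $\mathbf x$, the objective $F=\mathbb E_{\mathcal D_{\mathbf x}}l$ satisfies Assumption 1, and*

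$$\|y_k(\theta)-x_k/\sqrt d\|>\tfrac1{20}\quad\Longrightarrow\quad\|\nabla F(\theta)\|\ge c/(\sigma H^3).$$

*Proof.* See Appendix B. □

The loss is a gated chain in the tradition of [15], folded into $2H$ blocks of coordinates by the checkpointing idea of [16]. Other recursive constructions give oracle lower bounds in fixed dimension [17], [18].

### B. The keys must be learned in order

We first show that a fixed test of one data point cannot detect the later keys.

**Lemma 5.** *Fix $x_1,\dots,x_j$. For every function $f$ of a data point with $|f|\le1$,*

$$\mathbb E_{\mathbf x}\big|\mathbb E_{\mathcal D_{\mathbf x}}f-\mathbb E_{\mathcal D_{\mathbf x}^j}f\big|\le k\,e^{-0.045d}.$$

*Proof.* We compare $\mathcal D_{\mathbf x}^v$ with $\mathcal D_{\mathbf x}^{v-1}$ for each $v>j$. Let $U$ denote the first $v-1$ lists, and let $f_U$ be the function of list $v$ obtained by averaging $f$ over later lists made of decoys. With expectations over a list of decoys, put

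$$\phi_U(e)=\frac1q\sum_{a=1}^q\big(\mathbb E[f_U\mid\text{entry }a=e]-\mathbb Ef_U\big).$$

The summands, viewed as functions of their respective entries, are projections of $f_U$ onto mutually orthogonal subspaces. Their squared norms therefore sum to at most $1$, and so $\|\phi_U\|_{L^2(\mu)}\le q^{-1/2}$.

The difference between the two expectations of $f$ is $\mathbb E[\phi_U(e_v)\mid\mathbf x]$, where $e_v$ is the planted entry. After averaging over the keys, $e_v$ has law $\mu$. It depends on $U$ only through the pair $(x_v,\ x_v+\sigma Z_{v-1})$. The density of this Gaussian pair with respect to the product of its marginals has second moment $(1+\sigma^{-2})^d\le e^{d/100}$. The Cauchy–Schwarz inequality gives $\mathbb E|\phi_U(e_v)|\le e^{d/200}q^{-1/2}$. Summing over $v$ completes the proof. □

Order the $mT$ updates by time, and by agent within each time step. A *snapshot* consists of all messages sent so far and the current states of all agents. Each update maps a snapshot and one data point to a new snapshot by a Markov kernel. By Definition 2, every snapshot is $(\epsilon,\delta)$-DP in each agent's stream, because an environment can simulate the other agents.

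Call the times $t$ with $\lceil t/B\rceil=j$ *block $j$*. In the *ideal experiment*, the data in block $j$ are drawn from $\mathcal D_{\mathbf x}^j$.

**Lemma 6.** *In the ideal experiment, let $S$ be the snapshot just before an update in block $j$. Fix $x_1,\dots,x_j$. Given $S=s$, the key $x_{j+1}$ has a density $\rho_s$ with respect to $\gamma$. There are polynomials $\tilde\rho_s$ of degree at most $2d_0$ such that*

$$\|\tilde\rho_s\|_{L^2(\gamma)}\le3^{d_0},\qquad \mathbb E\|\rho_S-\tilde\rho_S\|_{L^1(\gamma)}\le2e^{-R}.$$

*Proof.* See Appendix C. □

**Remark 2.** It would not suffice to show that $S$ carries little information about $x_{j+1}$. Consider a table of random bits, one per address, in which only the bit at $x_{j+1}$ is slightly biased. Adding data to every cell modulo $2$ is private, yet it records something about the data at $x_{j+1}$. Lemma 6 rules out such states.

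**Lemma 7.** *In the setting of Lemma 6, perform the next update with a data point drawn either from $\mathcal D_{\mathbf x}$ or from $\mathcal D_{\mathbf x}^j$. The two resulting joint laws of $\mathbf x$ and the new snapshot are within total variation distance $1/(10mT)$.*

*Proof.* See Appendix D. □

### C. Proof of Theorem 2

We use a hybrid argument of the kind introduced for pan-privacy in [8]. In hybrid $a$, the first $a$ updates use the data of the ideal experiment, and the remaining updates use $\mathcal D_{\mathbf x}$. Hybrids $a-1$ and $a$ differ only at update $a$. Given $\mathbf x$, they apply the same kernels afterwards. By Lemma 7, the joint laws of $(\mathbf x,\theta_T^i)$ in the real experiment (hybrid $0$) and the ideal experiment (hybrid $mT$) are within distance $1/10$.

The ideal experiment has at most $k-2$ blocks, so its output is independent of $x_k$. By Lemma 2(i), it satisfies $\|y_k(\theta_T^i)-x_k/\sqrt d\|\le\frac1{20}$ with probability at most $e^{-0.3d}$. Also, $\mathbf x$ is good with probability at least $1-ke^{-d/2}$.

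Hence there is a good $\mathbf x$ for which the real experiment has $\|y_k(\theta_T^i)-x_k/\sqrt d\|>\frac1{20}$ with probability at least $\frac12$. Lemma 4 gives

$$\mathbb E\|\nabla F(\theta_T^i)\|^2\ge\frac{c}{\sigma^2H^6}\ge\frac{c}{\Lambda^{16}\sigma_0^2}\ge c\,\Lambda^{-16}\mathcal R_T.\qquad\square$$

## V. The Price of Protecting Memory

Theorems 1 and 2 together determine the optimal speed.

**Corollary 1.** *Suppose that (3) holds, $\delta>0$, and $D+1\le\sqrt{n/m}/\epsilon+(T/m^2)^{1/3}$. Under Assumption 1, the minimax value of $\mathbb E\|\nabla F(\theta_T^i)\|^2$ over all $(\epsilon,\delta)$-pan-LDP algorithms equals $\mathcal R_T$, up to factors polynomial in $\Lambda$ and $\ln(1/\delta)$.*

We compare this with agents that keep raw data, as in [1]. The next bound follows from standard arguments on noisy gradient descent and uniform convergence.

**Proposition 1.** *Let $\delta>0$. Under Assumption 1, there is an $(\epsilon,\delta)$-LDP algorithm that stores raw data and satisfies, for all $T$,*

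$$\mathbb E\|\nabla F(\theta_T^i)\|^2\le C\Lambda^3\,\frac{n/m+\omega/\sqrt m+D+1}{T}.$$

*Proof.* See Appendix E. □

Fix the graph and $\epsilon$, and take $n$ and $\ln(1/\delta)$ to be large constant multiples of $\ln^2T$. Agents that keep raw data then achieve $\tilde{\mathcal O}(1/T)$, while the optimal speed with private memory is $\tilde\Theta(T^{-2/3})$. In this regime, any algorithm that improves polynomially on $T^{-2/3}$ for all problems satisfying Assumption 1 must violate pan-LDP.

**Remark 3.** Theorem 2 has three limitations.

- It covers pure privacy, and there it identifies the exponent $2/3$. However, for $\delta=0$ the privacy terms in Theorems 1 and 2 differ by a factor $\sqrt n$, and we do not close this gap.
- For fixed $n$ and $\delta$, condition (3) covers only horizons with $\ln^2T\le c\min\{n,\ln(1/\delta)\}$.
- The hard data points are exponentially long in $d$. Assumption 1 places no restriction on the data space, and we make no claim for short records.

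## VI. Conclusions

We have determined, up to logarithmic factors, the optimal speed of decentralized online nonconvex optimization when an $(\epsilon,\delta)$ budget covers both messages and memory. The bound is tight in the horizon, the dimension, the budget $\epsilon$, and the number of agents. Stored data are not needed for exact convergence with a finite cumulative budget. Unprotected memory is needed to converge polynomially faster than $T^{-2/3}$. The optimal dependence on the dimension under pure privacy remains open.

## Appendix

### A. Proof of Theorem 1

*Privacy.* The schedule is deterministic. Whatever messages an agent receives, its steps have length at most $1/p$, so $\|u_j(\xi)\|\le\tau_j/p$. At any time, the view and the state are obtained by post-processing the completed accumulators and the current partial one.

A data point enters at most one accumulator. Given everything that precedes it, this accumulator is a sum of sensitivity $2\tau_j/p$ plus the noise $(\tau_j/p)\vartheta$, whether or not it is complete. It is therefore $(\epsilon,\delta)$-DP. Everything later depends on the data point only through this accumulator.

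*Accuracy of one run.* Let $J=1+\log_2p$ and $\mathsf e=\max_j\|G_j-\nabla F(z_j)\|$. Smoothness gives

$$F(z_{j+1})\le F(z_j)-\frac{\|G_j\|-\mathsf e}{p}+\frac1{2p^2}.$$

Summing over the $p^2$ steps yields $\min_j\|G_j\|\le\mathsf e+\frac3{2p}$. Thus the output $\hat z$ satisfies

$$\|\nabla F(\hat z)\|\le2\mathsf e+\frac{3}{2p}.\tag{6}$$

Let $\zeta_j$ be $\bar A_j$ minus its conditional mean given the past, and let $r\ge2$. By Lemma 1, the sampling part of $\zeta_j$ has $L^r$ norm at most $2r\tau_j/(p\sqrt{mN_j})\le2r/p$. Each coordinate of its noise part is a sum of independent Gaussian or Laplace variables. That part therefore has $L^r$ norm at most $Cr\tau_j\omega/(p\sqrt mN_j)\le Cr/p$.

Taking $r=2J$ gives $\mathbb E\max_j\|\zeta_j\|^2\le CJ^2/p^2$. By telescoping, $G_j-\nabla F(z_j)$ is a sum of at most $J$ of the $\zeta$'s. Hence (6) gives $\mathbb E\|\nabla F(\hat z)\|^2\le CJ^4/p^2$.

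*Duration.* We have $\sum_j\tau_j\le p^2J$ and $\sum_j\tau_j^2\le2p^3$. A run therefore lasts at most $2p^3/m+p^2(J\omega/\sqrt m+2D+2)$ steps. If $p$ is the last run completed by time $T$, then $p^2\le T$ and run $2p$ is unfinished. Consequently,

$$T\le C\big(p^3/m+p^2(\Lambda\omega/\sqrt m+D+1)\big).$$

Solving for $1/p^2$ proves (2). If no run has finished, the right side of (2) is at least $1$. □

### B. Proof of Lemma 4

In this proof, all keys, addresses, and pointers are divided by $\sqrt d$. We write $\bar x_v=x_v/\sqrt d$ and denote entries by $(\alpha,\pi)$.

*Step 1: construction.* Number the $k$ nodes of a complete binary tree with $H$ levels in post-order, so that the root is $k$. A node $v$ has height $h=h(v)\in\{0,\dots,H-1\}$. An internal node has a left child $v'$ and a right child $v''=v-1$.

Split $2Hd$ coordinates of $\theta$ into $2H$ blocks of size $d$, indexed by a height and a side (left or right). Node $v$ uses the block of its own height and side, and the root counts as left. Let $y_v(\theta)$ be this block multiplied by $2^{-h(v)}$.

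Fix three smooth radial functions on $\mathbb R^d$ whose profiles do not depend on $d$:

- $\chi$ is nonincreasing, equals $1$ for $\|y\|\le\frac1{10}$, and equals $0$ for $\|y\|\ge\frac15$.
- $\chi_0$ is nonincreasing, equals $1$ for $\|y\|\le4$, and equals $0$ for $\|y\|\ge5$.
- $w$ vanishes for $\|y\|\le3$, has radial slope in $[0,1]$, and has slope $1$ for $\|y\|\ge4$.

Let $\Psi(\theta)$ be the sum of $2^hw(2^{-h}\theta_{\rm block})$ over all blocks, where $h$ is the height of the block. Define

$$g(y,\pi)=\tfrac1{25}\,\chi_0(y)\big(23+\langle\pi,y\rangle-\tfrac12\|y\|^2\big).$$

This function is affine in $\pi$, and it takes values in $[0,1]$ when $\|\pi\|\le2$.

Call a data point *regular* if all addresses have norm at most $2$, all pointers have norm at most $4\sigma$, and the addresses within each list are at least $\frac12$ apart. For a regular data point, let $\sum_v$ denote summation over the entries $(\alpha,\pi)$ of list $v$, and put

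$$a_v=\sum\nolimits_v\chi(y_v-\alpha),\qquad b_v=\sum\nolimits_v\chi(4(y_v-\alpha)),$$

$$g_1=g(y_1,\bar x_1),\qquad g_v=\sum\nolimits_{v-1}\chi(y_{v-1}-\alpha)\,g(y_v,\pi)\quad(v\ge2).$$

Define recursively

$$P_v=2^h\sum\nolimits_v\chi(y_v-\alpha)\big(2h+1+g(y_v,\alpha)\big)+(1-a_v)Q_v,$$

where $Q_v=g_v$ at a leaf, and otherwise

$$Q_v=P_{v'}+b_{v'}\big(P_{v''}+2^hb_{v''}g_v\big).\tag{7}$$

For an irregular data point, set $P_k=0$. The loss is $l=(\Psi-P_k)/(C_1\sigma H^2)$, with $C_1$ a large absolute constant.

*Step 2: smoothness.* The bumps within a list have disjoint supports, so $a_v,b_v\in[0,1]$. Near a point outside the support of $b_{v'}$, we have $Q_v=P_{v'}$. Near a point of that support, $a_{v'}=1$, so $P_{v'}$ does not involve $Q_{v'}$.

Thus, locally, $P_v=U_0+U_1P_{\rm child}$ for a single child, with $0\le U_1\le1$ (and $U_1=0$ at a leaf). The functions $U_0,U_1$ involve only blocks of height at least $h-1$. For $e=0,1,2$, their derivatives of order $e$ have operator norms at most $C\sigma H2^{(1-e)h}$ and $C2^{-eh}$, respectively.

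Induction on the height now gives $|P_v|\le C\sigma H2^h$. Each level adds at most $C\sigma H$ to the gradient bound, and then at most $C\sigma H^22^{-h}$ to the Hessian bound. Therefore

$$|P_k|\le C\sigma Hk,\qquad\|\nabla P_k\|+\|\nabla^2P_k\|_{\rm op}\le C\sigma H^2.\tag{8}$$

Since $\|\nabla\Psi\|\le\sqrt{2H}$ and $\|\nabla^2\Psi\|_{\rm op}\le C$, the loss meets both gradient conditions of Assumption 1.

*Step 3: the population objective.* Fix a good $\mathbf x$. Let $P_k^{\rm pl}$ be given by the same recursion using only the planted entries, whether or not the data point is regular. It is affine in the planted pointers, whose means are $\bar x_{v+1}$.

For $v\ge2$, the function $g_v$ enters $P_k$ only when multiplied by $b_{v-1}$. For an internal node this is visible in (7). A leaf $v\ge2$ is the first node in the subtree of some right child $u''$, and then $v-1=u'$, so it is again visible in (7). Where $b_{v-1}>0$, the cutoff in $g_v$ equals $1$.

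It follows that $\mathbb EP_k^{\rm pl}=P_k^*$, where

$$P_v^*=2^ha_v(2h+1+g_v)+(1-a_v)Q_v^*.\tag{9}$$

Here $Q_v^*$ is defined from the $P^*$'s as before, and from now on

$$a_v=\chi(y_v-\bar x_v),\qquad b_v=\chi(4(y_v-\bar x_v)),\qquad g_v=g(y_v,\bar x_v).$$

Induction gives $0\le Q_v^*\le(2h+1)2^h$ and $0\le P_v^*\le(2h+2)2^h$.

Fix $\theta$. By Lemma 2(i) and a union bound, the following holds with probability at least $1-Cke^{-d/10}$: the data point is regular, and no decoy address of any list $v$ is within $\frac12$ of $y_v(\theta)$. On this event, $P_k=P_k^{\rm pl}$ near $\theta$. The bounds (8) also hold for $P_k^{\rm pl}$ if $\sigma$ is replaced by one plus the largest planted pointer norm. The Cauchy–Schwarz inequality therefore gives, for large $C_0$,

$$|\mathbb EP_k-P_k^*|+\|\nabla\mathbb EP_k-\nabla P_k^*\|\le C\sigma H^2k^2e^{-d/20}\le\frac1{8000H}.\tag{10}$$

Since $\Psi\ge0=\Psi(0)$ and $k\le\sigma$, we obtain $F(0)-\inf F\le(H(k+1)+2)/(C_1\sigma H^2)\le1$.

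*Step 4: a descent direction.* Suppose that $\|y_k-\bar x_k\|>\frac1{20}$, so that $b_k<1$. Walk down from the root. Stop at $v$ if it is a leaf, if $a_v\ge\frac1{2H}$, or if $b_{v'}=b_{v''}=1$. Otherwise move to $v'$ if $b_{v'}<1$, and to $v''$ if $b_{v'}=1$.

Every visited node has $b_v<1$. Hence the final node $u$ satisfies $\|y_u-\bar x_u\|>\frac1{40}$. Let $\partial$ be the derivative in the unit direction of $\theta$ that moves $y_u$ straight toward $\bar x_u$. Then $\partial a_u\ge0$, $\partial b_u\ge0$, and $\eta:=2^{h(u)}\partial g_u\ge0$. By (9) and the bound on $Q_u^*$,

$$\partial P_u^*\ge\big(a_u+(1-a_u)b_{u'}b_{u''}\big)\eta\ge\frac{\eta}{2H},$$

where $b_{u'}b_{u''}$ is read as $1$ at a leaf.

Now let $v$ be a proper ancestor of $u$. Then $\partial a_v=\partial g_v=0$. We claim that $\partial Q_v^*\ge\partial P_{\rm child}^*$ for the child on the walk. There are three cases.

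- The walk goes to $v'$ and $b_{v'}=0$. Then $\partial b_{v'}=0$, and the second term of (7) has zero derivative.
- The walk goes to $v'$ and $b_{v'}>0$. Then $a_{v'}=1$, so $u=v'$. The bracket in (7) is nonnegative and does not involve the block of $v'$, and $\partial b_{v'}\ge0$.
- The walk goes to $v''$. Then $a_{v'}=1$ locally, so $P_{v'}^*$ and $b_{v'}$ involve only the block of $v'$, which does not move. Also, $\partial b_{v''}\ge0$.

Hence $\partial P_v^*\ge(1-\frac1{2H})\partial P_{\rm child}^*$, and so $\partial P_k^*\ge\eta/(4H)$.

We always have $\partial\Psi\le0$. If $\|y_u\|\le4$, then $\eta=\|y_u-\bar x_u\|/25\ge10^{-3}$. If $\|y_u\|>4$, then $\partial\Psi\le-\frac13$. In both cases $\|\nabla(\Psi-P_k^*)\|\ge1/(4000H)$. Together with (10), this proves the lemma. □

### C. Proof of Lemma 6

Write $x=x_{j+1}$, and let $\mathbb P_x$ and $\mathbb E_x$ refer to a fixed value of $x$. The snapshot depends on $x$ only through the planted pointers of list $j$ received during block $j$. Agent $i$ has received $B_i\le B$ of them. They form a tuple $X^i$ of i.i.d. $\mathcal N(x,\sigma^2I_d)$ vectors. Agents with $B_i=0$ are omitted below. Put

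$$Z^i=\frac1{\sigma\sqrt{B_i}}\sum_t(X_t^i-x),$$

which has law $\gamma$ under $\mathbb P_x$.

*Step 1: factorization.* Reveal $S$ one item at a time, first the messages in order and then the states. Each item is a function of the earlier items and of one agent's data and randomness. Under $\mathbb P_x$, these private inputs are independent across agents. By induction, they remain conditionally independent, and each revealed item changes the conditional law of only its own agent's input.

Let $L_x^i$ be the likelihood ratio of $X^i$ under $\mathbb P_x$ against $\mathbb P_0$. The likelihood ratio of $S$ then factors as

$$\lambda(s,x)=\prod_i\lambda_i(s,x),\qquad\lambda_i(s,x)=\mathbb E_0[L_x^i\mid S=s].$$

For almost every $s$, each factor is positive and smooth in $x$, and $\rho_s$ is proportional to $\lambda(s,\cdot)$. Differentiating the Gaussian likelihood in $x$ gives

$$\frac{\nabla^h\lambda_i}{\lambda_i}=\Big(\frac{\sqrt{B_i}}{\sigma}\Big)^h\,\mathbb E_x[\mathrm{He}_h(Z^i)\mid S].\tag{11}$$

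*Step 2: one agent.* We claim that, under $\mathbb P_x$ and for $1\le h\le R$,

$$\big\|\mathbb E_x[\mathrm{He}_h(Z^i)\mid S]\big\|_{2R/h}\le(CRI)^{h/2}.\tag{12}$$

Jensen's inequality and Lemma 2(ii) give the bound $(2Rd)^{h/2}$. It remains to prove (12) with $\epsilon^2B+\Lambda^2$ in place of $I$.

Let $u(S)$ be a unit tensor in the direction of the conditional expectation, and put $Y=\langle u(S),\mathrm{He}_h(Z^i)\rangle$. The left side of (12) is at most $\|Y\|_{2R/h}$.

The map from $X^i$ to $S$ is $(\epsilon,\delta)$-DP, because each pointer belongs to one data point. We may assume $\delta=e^{-C_0\Lambda^2}$. Apply Lemma 3 after padding $X^i$ with $\lceil C\Lambda^2/\epsilon^2\rceil$ inputs that the map ignores. For large $C_0$, the additive term in Lemma 3 is at most $\frac12d^{-2R}$, and the multiplicative factor is at most $e^{C(\epsilon^2B+\Lambda^2)}$.

If $Z^i$ is replaced by an independent copy, Lemma 2(ii) and Markov's inequality show that $|Y|>e(rh)^{h/2}$ has probability at most $e^{-r}$. Taking $r$ to be a sufficiently large constant multiple of $\epsilon^2B+\Lambda^2$, we get

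$$\mathbb P_x\big[|Y|>e(rh)^{h/2}\big]\le d^{-2R}.$$

On this rare event we use $|Y|\le\|\mathrm{He}_h(Z^i)\|$ and the Cauchy–Schwarz inequality. This gives

$$\|Y\|_{2R/h}\le e(rh)^{h/2}+(d^{-2R})^{h/(4R)}(4Rd)^{h/2}\le(CRr)^{h/2},$$

which proves (12).

Define $\Gamma_i=\max_{1\le h\le R}\|\nabla^h\lambda_i/\lambda_i\|^{1/h}$. Bounding the maximum by a sum of $2R$-th powers and using (11) and (12), we obtain

$$\|\Gamma_i\|_{2R}^2\le CRIB/\sigma^2.\tag{13}$$

*Step 3: the network.* We have $\nabla\ln\lambda=\sum_iV_i$ with $V_i=\nabla\lambda_i/\lambda_i$. By (11), $V_i$ is the final value of a martingale that starts at zero, along the revelation order of Step 1. At each revelation only one of these martingales moves, so $[\sum_iV_i]=\sum_i[V_i]$. Using both sides of Lemma 1, Minkowski's inequality, and $\|V_i\|\le\Gamma_i$ gives

$$\|\nabla\ln\lambda\|_{2R}\le4R^2\Big(\sum_i\|\Gamma_i\|_{2R}^2\Big)^{1/2}.\tag{14}$$

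By Faà di Bruno's formula, $\nabla^h\ln\lambda_i$ is a sum over at most $h^h$ set partitions. Each term has a coefficient of absolute value at most $h^h$, multiplied by a tensor product of factors $\nabla^a\lambda_i/\lambda_i$ whose orders sum to $h$. Hence $\|\nabla^h\ln\lambda_i\|\le(R^2\Gamma_i)^h$ for $h\le R$. Set

$$\Gamma=\|\nabla\ln\lambda\|+R^2\Big(\sum_i\Gamma_i^2\Big)^{1/2}.$$

Since $\sum_i\Gamma_i^h\le(\sum_i\Gamma_i^2)^{h/2}$ for $h\ge2$, we have $\|\nabla^h\ln\lambda\|\le\Gamma^h$ for all $1\le h\le R$. By (13) and (14),

$$\|\Gamma\|_{2R}^2\le CR^5mBI/\sigma^2.\tag{15}$$

This holds for every $x$, and hence also for $x\sim\gamma$.

*Step 4: polynomial approximation.* Let $\psi_s=\sqrt{\rho_s}$, a unit vector in $L^2(\gamma)$. Applying Faà di Bruno's formula to $\exp(\frac12\ln\lambda)$ gives $\|\nabla^h\psi_s\|\le(R\Gamma)^h\psi_s$ for $h\le R$. Therefore

$$\mathbb E\|\nabla^R\psi_S\|_{L^2(\gamma)}^2\le\mathbb E(R\Gamma)^{2R},$$

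and the lower derivatives are square integrable for the same reason.

Let $\hat\psi_s$ be the projection of $\psi_s$ onto polynomials of degree at most $d_0$. For large $C_0$ we have $d_0\ge2R$. Lemma 2(iii), (15), and (5) then give, for large $\kappa$,

$$\mathbb E\|\psi_S-\hat\psi_S\|_{L^2(\gamma)}^2\le\Big(\frac{2R^2\|\Gamma\|_{2R}^2}{d_0}\Big)^R\le\Big(\frac{C\ln\kappa}{\kappa^2}\Big)^R\le e^{-2R}.$$

Put $\tilde\rho_s=\hat\psi_s^2$. By the Cauchy–Schwarz inequality, $\|\rho_s-\tilde\rho_s\|_{L^1(\gamma)}\le2\|\psi_s-\hat\psi_s\|_{L^2(\gamma)}$. By Lemma 2(ii), $\|\tilde\rho_s\|_{L^2(\gamma)}=\|\hat\psi_s\|_{L^4(\gamma)}^2\le3^{d_0}$. □

### D. Proof of Lemma 7

Fix $x_1,\dots,x_j$ and write $x=x_{j+1}$. Let $\nu$ be the law of $S$, so that its law given $x$ is $\nu_x(ds)=\rho_s(x)\nu(ds)$. Let $K_\xi$ be the kernel of the next update on data point $\xi$. We must bound

$$\mathbb E_{\mathbf x}\big\|\mathbb E_{\xi\sim\mathcal D_{\mathbf x}}\nu_xK_\xi-\mathbb E_{\xi\sim\mathcal D_{\mathbf x}^j}\nu_xK_\xi\big\|_{\rm var},\tag{16}$$

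where $\|\cdot\|_{\rm var}$ is the total mass of the absolute value of a signed measure.

*Step 1: removing rare outputs.* Let $\Theta=e^{d/200}$. Fix any data point $\xi_0$ and put $\bar\nu=\nu K_{\xi_0}$. Let $E_\xi$ be the positive set of the signed measure $\nu K_\xi-\Theta^2\bar\nu$, chosen measurably in $\xi$. Then $\bar\nu(E_\xi)\le\Theta^{-2}$. Let $K_\xi^\circ$ be $K_\xi$ with all outputs in $E_\xi$ deleted. By construction,

$$\nu K_\xi^\circ\le\Theta^2\bar\nu\quad\text{for every }\xi.\tag{17}$$

The new snapshot is DP in the last data point. Hence, for all $x$ and $\xi$,

$$\nu_xK_\xi(E_\xi)\le2\,\nu_xK_{\xi_0}(E_\xi)+\delta\le\frac2\Theta+2\,\nu_x\{s:\rho_s(x)>\Theta\}+\delta .$$

Since $\gamma\{\rho_s>\Theta\}\le1/\Theta$, Lemma 6 gives

$$\mathbb E_{x\sim\gamma}\,\nu_x\{s:\rho_s(x)>\Theta\}\le2e^{-R}+3^{d_0}\Theta^{-1/2}.$$

Now replace $K_\xi$ by $K_\xi^\circ$, and then $\rho_s$ by $\tilde\rho_s$, in both terms of (16). By the last two displays, Lemma 6, and (4), this changes (16) by at most $12e^{-R}+2\delta+Ce^{-d/1000}$.

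*Step 2: separating the key from the data point.* Expand $\tilde\rho_s=\sum_\beta c_\beta(s)\varphi_\beta$ in the orthonormal Hermite polynomials of degree at most $2d_0$. There are $\binom{d+2d_0}{2d_0}$ terms, and $|c_\beta(s)|\le3^{d_0}$. By (17), the signed measure $(c_\beta\nu)K_\xi^\circ$ has a density $f_\beta(s',\xi)$ with respect to $\bar\nu(ds')$, with $|f_\beta|\le3^{d_0}\Theta^2$. This density does not depend on the random keys.

The modified version of (16) is therefore at most

$$\sum_\beta\int\bar\nu(ds')\ \mathbb E_{\mathbf x}\Big[|\varphi_\beta(x)|\,\big|\mathbb E_{\mathcal D_{\mathbf x}}f_\beta(s',\cdot)-\mathbb E_{\mathcal D_{\mathbf x}^j}f_\beta(s',\cdot)\big|\Big].$$

The difference in Lemma 5 is bounded by $2$, so its second moment is at most $2ke^{-0.045d}$. By the Cauchy–Schwarz inequality and (4), the last display is at most

$$e^{d/1000}\,\Theta^2\sqrt{2k}\,e^{-0.0225d}\le\sqrt{2k}\,e^{-d/100}.$$

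Thus (16) is at most $12e^{-R}+2\delta+C\sqrt k\,e^{-d/1000}$. For large $C_0$, this is below $1/(10mT)$. □

### E. Proof of Proposition 1

Use the runs and normalized steps of Algorithm 1 with a different gradient estimate. At the start of run $p$, each agent stores

$$N=\lceil p^2(nJ/m+\omega/\sqrt m)\rceil$$

new data points, where $J=1+\log_2p$. At each step, it releases its empirical gradient on these points plus a fresh copy of $p\vartheta/N$. Let $G_j$ be the network average of these releases.

A data point is used in $p^2$ Gaussian releases, each of sensitivity $2/N$. By Gaussian composition [19], they are together at least as private as one release of sensitivity $2$ with noise $\vartheta$. Hence the algorithm is $(\epsilon,\delta)$-LDP.

All iterates lie in the ball of radius $p$, which has a $(1/p)$-net with at most $(3p^2)^n$ points. At a net point, the error of the averaged empirical gradient has mean norm at most $(mN)^{-1/2}$. By the bounded-differences inequality, it has sub-Gaussian tails at that scale. By a union bound and smoothness, the expected squared supremum of this error over the ball is at most

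$$C\Big(\frac{nJ}{mN}+\frac1{p^2}\Big)\le\frac C{p^2}.$$

The averaged noise at each step has $L^r$ norm at most $Cr/p$. Thus $\mathbb E\,\mathsf e^2\le CJ^2/p^2$, and (6) gives the same bound for the output. A run lasts at most $N+p^2(2D+1)$ steps. Solving for the last completed $p$, as in Appendix A, proves the claim. □
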